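# Uniform Inference for Cole's Coefficient and Its Limit Law beyond Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole's coefficient divides the covariance of two events by its Fréchet–Hoeffding bound. Pohle, Dimitriadis and Wermuth derived the limit law of its estimator at a fixed $2\times2$ table, in five cases, and built conservative confidence intervals from it. For independent observations, we replace this result by one finite-sample approximation for all tables whose smallest cell probability $\pi_*$ is positive. Its error is at most an absolute constant times $(n\pi_*)^{-1/2}$, and this order is optimal. We construct a statistic whose square is asymptotically $\chi^2_1$ in all five cases. The resulting intervals are asymptotically exact at each such table and uniformly valid as $n\pi_*\to\infty$, whereas the limiting coverage of the existing 90% intervals can be below 52% near independence. A calibrated version is valid at every sample size. Finally, we extend the fixed-distribution limit theorem to non-constant real random variables under a tail condition alone. This condition is sharp among common tail bounds for the two variables.

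## 1 Introduction

Pohle, Dimitriadis and Wermuth (2024), henceforth PDW, show that Cole's coefficient $C$ is a proper measure of dependence between events. Their Proposition 6.5 gives the asymptotic distribution of its estimator $\widehat C_n$ at a fixed table with positive cells. The limit changes abruptly at independence and where the event probabilities satisfy $p=q$ or $p=1-q$. The result therefore gives no guarantee for tables near these configurations, for rare events, or for nearly perfect dependence. We give a distribution theory that covers these situations together, and we then remove the restriction to binary variables.

### 1.1 Motivating Example

Consider events with probabilities $0.04$ and $0.05$, which are typical of the drug use study in PDW. Under fixed, imperfect positive dependence, the coverage of their 90% interval tends to 95%. If the covariance is $1/n$ instead, its limiting coverage is below 52% (Proposition 4.5). This is compatible with the pointwise validity they claim, and it explains the dip near $C=0$ in their simulations. The interval proposed below has limiting coverage 90% in the first situation and at least 90% in the second.

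### 1.2 Plan of the Paper

Section 2 expresses $C$ through log odds ratios. Section 3 gives the uniform approximation for independent observations (Theorem 3.1). Section 4 gives the $\chi^2_1$ limit (Theorem 4.1) and confidence intervals, including a time series version. Section 5 treats real random variables under a tail condition (Theorem 5.3). Section 6 concludes. All proofs are in the Appendix.

### 1.3 Literature

The closest work is PDW. The coefficient of Cole (1949) is also Lewontin's $D'$ in genetics and, under positive dependence, Loevinger's $H$ in psychometrics. Zapata et al. (1997) and Kuijpers et al. (2013) give delta-method variances. Kuijpers et al. (2016) study by simulation what happens when the ordering of the marginal probabilities is misestimated. We know of no uniform approximation for this coefficient.

We use the log odds ratio statistic of Woolf (1955), the Berry–Esseen theorem of Bentkus (2003) and the calibration device of Berger and Boos (1994). That the squared maximum of two correlated standard normal variables is $\chi^2_1$ goes back to Roberts (1966). Related coverage results are in Saxena and Tong (1969) and Benjamini et al. (2019), and we claim no novelty for the Gaussian Lemma A.2.

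For real random variables, $C$ is the mean correlation of Fissler and Pohle (2023) and the rearrangement correlation of Ai (2022). Fissler and Pohle prove consistency and leave the limit distribution open. The denominator is a one-dimensional optimal transport value. Limit laws for such values, centred at the population value, are known

- under smoothness conditions (del Barrio et al., 2019; Berthet et al., 2020),
- on finite and countable spaces (Sommerfeld and Munk, 2018; Tameling et al., 2019), and
- for bounded costs (Hundrieser et al., 2022).

In the last two settings, non-unique dual potentials are known to produce non-normal limits. Theorem 5.3 needs no smoothness, discreteness or boundedness, and it allows paired, serially dependent data. Its proof works with distribution functions in $L^1$, in the spirit of del Barrio et al. (1999).

## 2 Cole's Coefficient and the Odds Ratio

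### 2.1 Setup

Let $A,B$ be events with probabilities $p,q\in(0,1)$. We write their table as
$$\pi=(\pi_1,\pi_2,\pi_3,\pi_4)=\big(\mathbb P(A\cap B),\ \mathbb P(\bar A\cap\bar B),\ \mathbb P(A\cap\bar B),\ \mathbb P(\bar A\cap B)\big).$$
The table is *interior* if $\pi_*:=\min_k\pi_k>0$, which is Assumption 6.1 of PDW. Put
$$\sigma=\pi_1-pq=\pi_1\pi_2-\pi_3\pi_4,\qquad m^+=\min(p,q)-pq,\qquad m^-=pq-\max(0,p+q-1).$$
Then $C=\sigma/m^+$ if $\sigma\ge0$, and $C=\sigma/m^-$ otherwise.

Unless stated otherwise, we have $n$ independent and identically distributed (iid) observations with relative frequencies $\hat\pi$. Hats denote plug-in estimates, and $\widehat C_n:=0$ if an empirical margin is degenerate. The letter $K$ denotes absolute constants that may change from line to line, and
$$\varepsilon:=(n\pi_*)^{-1/2}.$$

### 2.2 Augmented Odds Ratios

**Definition 2.1.** For $c\in(-1,1)$ put $\theta=|c|/(1-|c|)$. Let $\ell_j(c)$ be the value of $\log\{\pi_1\pi_2/(\pi_3\pi_4)\}$ when $\pi_j$ is replaced by $\pi_j+\theta$. The *relevant indices* at $c$ are $3,4$ if $c\ge0$, and $1,2$ if $c<0$. We write $\operatorname{ext}_c$ for the maximum over the relevant indices if $c\ge0$, and for the minimum over them if $c<0$.

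**Lemma 2.2.** *For an interior table, $C-c$ has the same sign as $\operatorname{ext}_c\ell_j(c)$. The two relevant values $\ell_j(c)$ coincide exactly when $c=0$, or $c>0$ and $p=q$, or $c<0$ and $p=1-q$.*

Let $g_j(c)$ be the gradient of $\ell_j(c)$ in $\pi$, and let $\Sigma=\operatorname{diag}(\pi)-\pi\pi^\top$. Since $|g_j^\top\pi|=\theta/(\pi_j+\theta)$, the delta-method variance is
$$v_j(c):=g_j^\top\Sigma g_j=\sum_{k\ne j}\frac1{\pi_k}+\frac{\pi_j-\theta^2}{(\pi_j+\theta)^2}.\tag{1}$$
The sum is at least 9 and the negative contribution is at most 1 in size. So no table causes serious cancellation in (1), which is what makes uniform results possible.

**Definition 2.3.** If no empirical cell is empty, put
$$T_n(c)=\operatorname{ext}_c\frac{\sqrt n\,\hat\ell_j(c)}{\sqrt{\hat v_j(c)}},\qquad T_n(\pm1)=\mp\infty .$$
If a cell is empty, put $T_n\equiv0$.

At $c=0$ this is Woolf's statistic for testing independence.

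## 3 The Distribution of the Estimator

Put $\mu_j(c)=\sqrt n\,\ell_j(c)/\sqrt{v_j(c)}$. For the relevant indices $j,k$, let $(N_j,N_k)$ be standard bivariate normal with correlation $g_j^\top\Sigma g_k/\sqrt{v_jv_k}$. Define
$$M_n(c)=\operatorname{ext}_c\{N_j+\mu_j(c)\},\qquad H_{n,\pi}(c)=\mathbb P(M_n(c)\le0).$$
Set $H_{n,\pi}=0$ on $(-\infty,-1]$ and $H_{n,\pi}=1$ on $[1,\infty)$.

**Theorem 3.1 (Uniform Approximation).** *For iid observations, let*
$$D_n(\pi)=\sup_{c\in\mathbb R}\big|\mathbb P(\widehat C_n\le c)-H_{n,\pi}(c)\big|.$$

*(i) For every $n$ and every interior table,*
$$\tfrac16\,4^{-n\pi_*}\le D_n(\pi)\le\frac K{\sqrt{n\pi_*}}.$$
*The lower bound also holds with any continuous function in place of $H_{n,\pi}$.*

*(ii) For each integer $\lambda\ge1$ there are tables $\pi^{(n)}$, $n\ge4\lambda$, with $n\pi^{(n)}_*=\lambda$ and $\liminf_nD_n(\pi^{(n)})\ge1/(2e\sqrt\lambda)$.*

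Along any sequence of interior tables, the error thus tends to zero if and only if the smallest expected cell count tends to infinity. Fixing $\pi$ and taking $c=C+x/\sqrt n$ recovers the five limits of PDW in the iid case. The theorem also covers the transitions between those cases, margins tending to 0 or 1, and $C$ tending to $\pm1$.

## 4 Statistical Inference

### 4.1 One Limit for All Five Cases

Let $\delta_n=|\mu_j(C)-\mu_k(C)|$, where $j,k$ are the relevant indices at $C$. By Lemma 2.2, one of these two terms is zero. Moreover, $\delta_n=0$ exactly in the three cases where PDW obtain a nonstandard limit. We call all other interior tables *regular*. At a regular table, $\delta_n$ is a positive multiple of $\sqrt n$.

**Theorem 4.1 (Pivot).** *For iid observations, every $n$, every interior table and every $x\ge0$,*
$$-K(1+x)\varepsilon\ \le\ \mathbb P(|T_n(C)|\le x)-\{2\Phi(x)-1\}\ \le\ K(1+x)\varepsilon+\mathbf 1\{\delta_n>0\}\,\Phi(-\delta_n/2).$$
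*In particular, $T_n(C)^2\xrightarrow{d}\chi^2_1$ at every interior table.*

### 4.2 Confidence Intervals

Fix $\alpha\in(0,1)$, put $z=\Phi^{-1}(1-\alpha/2)$, and define
$$I_n=\{c\in[-1,1]:|T_n(c)|\le z\}.$$

**Proposition 4.2.** *Let the observations be iid from an interior table.*

*(i) The coverage of $I_n$ is at least $1-\alpha-K(1+z)\varepsilon$. At a fixed table it is $1-\alpha+O(n^{-1/2})$.*

*(ii) If all cell counts are at least $z^2$, then $I_n$ is a compact interval in $(-1,1)$ containing $\widehat C_n$.*

*(iii) At a regular table its endpoints are $\widehat C_n\pm zs/\sqrt n+o_{\mathbb P}(n^{-1/2})$, where $s^2$ is the asymptotic variance of $\sqrt n(\widehat C_n-C)$.*

The error term in the lower bound can be removed at no first-order cost. Let $\mathcal B_n$ be the set of tables $\pi'$ with non-degenerate margins and $\max_k|\pi'_k-\hat\pi_k|\le\sqrt{\log n/n}$. If $8/n^2<\alpha$, put
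$$z_n(\pi')=\min\{x\ge0:\mathbb P_{\pi'}(|T_n(C(\pi'))|>x)\le\alpha-8/n^2\},\qquad \hat z_n=\max\Big\{z,\sup_{\pi'\in\mathcal B_n}z_n(\pi')\Big\}.$$
Otherwise put $\hat z_n=\infty$. Let $I_n^*=\{c\in[-1,1]:|T_n(c)|\le\hat z_n\}$.

**Proposition 4.3.** *For iid observations, $\mathbb P(C\in I_n^*)\ge1-\alpha$ for every $n$ and every table with $0<p,q<1$. At a fixed interior table the coverage is $1-\alpha+O(n^{-1/2})$, and Proposition 4.2(iii) holds for $I_n^*$.*

For time series, we replace $\hat v_j$ by $\hat g_j^\top\widehat\Gamma_n\hat g_j$, where $\widehat\Gamma_n$ estimates the long-run covariance matrix.

**Proposition 4.4.** *Let the data be possibly dependent, with tables $\pi^{(n)}$ converging to an interior table. Suppose that $\sqrt n(\hat\pi-\pi^{(n)})\xrightarrow{d}\mathcal N(0,\Gamma)$ with $\Gamma$ of rank 3, and that $\widehat\Gamma_n\to\Gamma$ in probability. Then*
$$\liminf_n\mathbb P\big(C(\pi^{(n)})\in I_n\big)\ge1-\alpha.$$
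*If the table does not depend on $n$, the coverage tends to $1-\alpha$.*

### 4.3 Comparison with the Bonferroni Interval

For $c>0$, the interval in Section 6.2 of PDW contains $c$ when
$$2\min\big\{\max[\,2\min(P_=,P_{p,q}),\,P_{\ne}],\,P_\sigma\big\}>\alpha.\tag{2}$$
Here $P_=$, $P_{p,q}$ and $P_\sigma$ are $p$-values for $\{C=c,\,p=q\}$, $\{p=q\}$ and $\{\sigma\ge0\}$. Further, $P_{\ne}$ is the two-sided normal $p$-value of $\sqrt n(\widehat C_n-c)/\hat s_+$, where $\hat s_+^2$ is the plug-in variance for the case $\sigma>0$, $p\ne q$.

**Proposition 4.5.** *Let the observations be iid and put $z'=\Phi^{-1}(1-\alpha/4)$.*

*(i) At a fixed interior table with $\sigma>0$ and $p\neq q$, the coverage of this interval tends to $1-\alpha/2$. It is asymptotically at least $z'/z$ times as long as $I_n$.*

*(ii) If $p<q<1/2$ are fixed and $\sigma=1/n$, the limit superior of its coverage is at most $\Phi\big(z'q/(1-q)\big)-\alpha/4$.*

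For $\alpha=0.1$ we have $z'/z\approx1.19$, and the bound in (ii) is about $0.516$ at $q=0.05$.

## 5 Real Random Variables

Let $X,Y$ be real random variables with distribution functions $F,G$, and let $U$ be uniform on $(0,1)$. Put
$$\sigma=\operatorname{Cov}(X,Y),\quad m^+=\operatorname{Cov}(F^{-1}(U),G^{-1}(U)),\quad m^-=-\operatorname{Cov}(F^{-1}(U),G^{-1}(1-U)).$$
Define $C$ as before, and let $\widehat C_n$ be its value at the empirical distribution $P_n$. For indicators this is Cole's coefficient.

**Assumption 5.1.** $X$ and $Y$ are non-constant, and
$$J:=\int_0^\infty\!\!\int_0^\infty\min\{\mathbb P(|X|>s),\mathbb P(|Y|>t)\}^{1/2}\,ds\,dt<\infty .$$

By Lemma A.3, it suffices that $\mathbb E|X|^a$ and $\mathbb E|Y|^b$ are finite for some $a,b>0$ with $1/a+1/b<1/2$. Under the assumption, $0<m^\pm<\infty$. Shifts affect neither the assumption nor $C$ and $\widehat C_n$, so we take $\mathbb EX=\mathbb EY=0$.

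Let $f(u)=\{F^{-1}(u)+F^{-1}(u+)\}/2$, and define $g$ from $G$ in the same way. Put
$$\eta(x,y)=\int_0^xg(F(s))\,ds+\int_0^yf(G(t))\,dt,$$
$$w_u=\{F^{-1}(u+)-F^{-1}(u)\}\{G^{-1}(u+)-G^{-1}(u)\},$$
$$\xi_u(x,y)=\mathbf 1\{x\le F^{-1}(u)\}-\mathbf 1\{y\le G^{-1}(u)\}.$$
The set $\mathcal U=\{u\in(0,1):w_u>0\}$ of common jumps of the quantile functions is countable. Write $P$ for the law of $(X,Y)$, $\mathbb G_n=\sqrt n(P_n-P)$, and $F_n,G_n$ for the empirical marginal distribution functions.

**Assumption 5.2.** Each observation has law $P$. The following hold for $(X,Y)$ and for $(X,-Y)$.

(a) For some $L<\infty$ and all $n,s$, $\operatorname{Var}F_n(s)\le LF(s)(1-F(s))/n$, and likewise for $G_n$.

(b) The finite-dimensional distributions of $\mathbb G_n$, indexed by the functions $x,\,y,\,xy,\,\eta$ and $(\xi_u)_{u\in\mathcal U}$, converge to those of a centred Gaussian family $\mathbb G$.

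**Theorem 5.3 (General Limit Law).** *Let Assumption 5.1 hold. Let the observations be iid or, more generally, satisfy Assumption 5.2.*

*(i) If $\sigma>0$, then*
$$\sqrt n(\widehat C_n-C)\xrightarrow{d}W(X,Y):=\frac1{m^+}\Big(\mathbb G(xy)-C\,\mathbb G(\eta)+\frac C2\sum_{u\in\mathcal U}w_u|\mathbb G(\xi_u)|\Big).$$
*The series converges in $L^1$. The limit is centred normal (possibly degenerate) if and only if $\mathbb G(\xi_u)=0$ almost surely for all $u\in\mathcal U$.*

*(ii) If $\sigma<0$, the limit is $-W(X,-Y)$.*

*(iii) If $\sigma=0$, the limit is $\max(\mathbb G(xy),0)/m^++\min(\mathbb G(xy),0)/m^-$.*

In particular, the limit is normal if $\sigma\ne0$ and one of the two supports is an interval.

For binary data, Assumption 5.2 follows from the central limit theorem for the cell frequencies and the convergence of their scaled covariance matrix. PDW have both under either of their sampling assumptions. Here $\mathcal U=\{1-p\}$ if $p=q$, and $\mathcal U$ is empty otherwise. Theorem 5.3 therefore contains their Proposition 6.5, including its time series case.

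If $|X|$ and $|Y|$ are stochastically dominated by a variable $\zeta\ge0$, then $J\le2\int_0^\infty s\sqrt{\mathbb P(\zeta>s)}\,ds$. No weaker condition on $\zeta$ than finiteness of this integral suffices, and in particular fourth moments do not.

**Proposition 5.4.** *Suppose that $\int_0^\infty s\sqrt{\mathbb P(\zeta>s)}\,ds=\infty$. Then there are nonnegative $X,Y$, stochastically dominated by $\zeta$, with finite fourth moments and $C=1/2$, such that $\sqrt n(\widehat C_n-C)\to\infty$ in probability under iid sampling.*

## 6 Conclusion

For independent observations of two events, the smallest expected cell count decides whether the law of $\widehat C_n$ can be approximated by a continuous one. Two-sided inference then needs only the usual normal quantile, with no multiplicity correction. For real random variables, the non-normal term comes from common jumps of the two quantile functions, of which $p=q$ is the simplest instance.

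We have not evaluated the constant $K$, and the finite-sample results require independent observations. The interval $I_n$ can be conservative when $\delta_n$ is positive but not large. Theorem 5.3 concerns a fixed distribution, and we do not prove a uniform version of it.

## Appendix A: Proofs

### A.1 Proofs for Sections 2–4

Replacing $B$ by $\bar B$ exchanges $(\pi_1,\pi_2)$ with $(\pi_3,\pi_4)$. It turns $C$, $T_n(c)$ and the law of $M_n(c)$ into $-C$, $-T_n(-c)$ and the law of $-M_n(-c)$. We call this *reflection*. The auxiliary Lemmas A.1–A.5 are proved in Section A.3.

**Proof of Lemma 2.2.** By reflection, take $c\ge0$. Then $C-c$ has the sign of $\sigma-cm^+$, since both are negative when $\sigma<0$. As $m^+=\sigma+\min(\pi_3,\pi_4)$,
$$\frac{\sigma-cm^+}{1-c}=\sigma-\theta\min(\pi_3,\pi_4)=\max\{\pi_1\pi_2-(\pi_3+\theta)\pi_4,\ \pi_1\pi_2-\pi_3(\pi_4+\theta)\}.$$
This has the sign of $\max(\ell_3,\ell_4)$. Finally, $\ell_3=\ell_4$ exactly when $\theta(\pi_3-\pi_4)=\theta(p-q)=0$. ∎

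**Proof of Theorem 3.1.** (i) The function $H_{n,\pi}$ is continuous. Indeed, at $c=0$ all four $\ell_j$ coincide, as do all four $g_j$. As $c\to\pm1$, the relevant $\ell_j$ tend to $\mp\infty$ while the $v_j$ stay bounded.

Some cell is empty with probability at most $4e^{-n\pi_*}\le4\varepsilon$. Otherwise Lemma 2.2, applied to $\hat\pi$, shows that $\widehat C_n\le c$ if and only if $T_n(c)\le0$. Lemma A.1 with $x=0$ gives the upper bound for $|c|<1$. It extends to $c=-1$ by right-continuity and is trivial for the remaining $c$.

The rarest cell is empty with probability $(1-\pi_*)^n\ge4^{-n\pi_*}$, and then $\widehat C_n\in\{-1,0,1\}$. So $\widehat C_n$ has an atom of mass at least $4^{-n\pi_*}/3$. Its distribution function is at uniform distance at least half this mass from any continuous function.

(ii) Let $\pi_3=\lambda/n$ and let the other three cells be equal. With probability tending to one, $1-\widehat C_n=\hat\pi_3/\hat m^+$, and $\hat m^+\to1/9$ in probability. Hence $n(1-\widehat C_n)/9$ converges in law to a Poisson variable $\Pi$ with mean $\lambda$. For non-integer $x>0$ and $c_n=1-9x/n$, we get $\mathbb P(\widehat C_n\le c_n)\to\mathbb P(\Pi\ge x)$.

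At $c_n$ we have $\theta\sim n/(9x)$. Thus $\ell_4\to\log(x/\lambda)$, $v_4/n\to1/\lambda$ and $\mu_3\to-\infty$. It follows that $H_{n,\pi^{(n)}}(c_n)\to\Phi(\sqrt\lambda\log(\lambda/x))$, which is continuous in $x$. Letting $x\to\lambda$ from both sides gives $\liminf D_n\ge\mathbb P(\Pi=\lambda)/2$. Now use $\lambda!\le e\,\lambda^{\lambda+1/2}e^{-\lambda}$. ∎

**Proof of Theorem 4.1.** By reflection, take $C\ge0$. Lemma 2.2 gives $\{\mu_3(C),\mu_4(C)\}=\{0,-\delta_n\}$. Apply Lemma A.1 to $\{T_n(C)\le x\}$ and $\{T_n(C)<-x\}$, and then apply Lemma A.2. ∎

**Proof of Proposition 4.2.** Part (i) is Theorem 4.1 with $x=z$.

(ii) Put $b^\pm(c)=\operatorname{ext}_c\{\hat\ell_j(c)\pm z\sqrt{\hat v_j(c)/n}\}$. Then $I_n=\{c\in(-1,1):b^-(c)\le0\le b^+(c)\}$. Both functions are continuous and run from $+\infty$ to $-\infty$. Since $T_n(\widehat C_n)=0$, it suffices to show that they are strictly decreasing.

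Let $y=\hat\pi_j/(\hat\pi_j+\theta)^2\le1/\hat\pi_j$. By (1), $\hat v_j\ge y+8$ and $\partial_\theta\hat v_j=-2\hat\pi_j(1+\theta)/(\hat\pi_j+\theta)^3$. Since $\theta y\le1/4$,
$$(\hat\pi_j+\theta)\,\big|\partial_\theta\sqrt{\hat v_j}\big|\le\frac{y+1/4}{\sqrt{y+8}}<\hat\pi_j^{-1/2}.$$
The last step uses $y^2\le y/\hat\pi_j$ and $y/2+1/16<8/\hat\pi_j$. If $n\hat\pi_j\ge z^2$, we obtain
$$\big|\partial_\theta\, z\sqrt{\hat v_j/n}\big|<(\hat\pi_j+\theta)^{-1}=|\partial_\theta\hat\ell_j|.$$
Each relevant $\hat\ell_j$ is strictly decreasing in $c$, so the same holds for $b^\pm$.

(iii) By symmetry, take $C>0$ and $\pi_3>\pi_4$. Then $\ell_3(C)=0>\ell_4(C)$. A Taylor expansion gives, uniformly for bounded $h$,
$$T_n(C+h/\sqrt n)=T_n(C)-h/s+o_{\mathbb P}(1),\qquad s=\sqrt{v_3(C)}\,/\,|\ell_3'(C)|,$$
and $T_n(C)\xrightarrow{d}\mathcal N(0,1)$. By Lemma 2.2, $T_n$ changes sign exactly at $\widehat C_n$. Hence $\sqrt n(\widehat C_n-C)=sT_n(C)+o_{\mathbb P}(1)$, which identifies $s^2$. By (ii), the endpoints of $I_n$ are $C+s(T_n(C)\pm z)/\sqrt n+o_{\mathbb P}(n^{-1/2})$. ∎

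**Proof of Proposition 4.3.** We may assume $8/n^2<\alpha$. Hoeffding's inequality gives $\mathbb P(\pi\notin\mathcal B_n)\le8/n^2$. If $\pi\in\mathcal B_n$, then $\hat z_n\ge z_n(\pi)$. So the non-coverage probability is at most $8/n^2+(\alpha-8/n^2)=\alpha$.

Now let $\pi$ be interior and $n$ large. If $\pi\in\mathcal B_n$, every $\pi'\in\mathcal B_n$ has $\pi'_*\ge\pi_*/2$. For fixed $b>0$, Theorem 4.1 then gives
$$\mathbb P_{\pi'}\big(|T_n(C(\pi'))|>z+b/\sqrt n\big)\le2\Phi(-z-b/\sqrt n)+K(2+z)\varepsilon .$$
For a sufficiently large $b=b(\alpha,\pi)$, this is eventually at most $\alpha-8/n^2$. Thus $z\le\hat z_n\le z+b/\sqrt n$ with probability at least $1-8/n^2$. The remaining claims follow from Theorem 4.1 and the proof of Proposition 4.2(iii). ∎

**Proof of Proposition 4.4.** We argue along subsequences, and by reflection we take $C_n:=C(\pi^{(n)})\ge0$. The kernel of $\Gamma$ is spanned by $(1,1,1,1)^\top$, while each $g_j$ has entries of both signs. So the limiting variances $g_j^\top\Gamma g_j$ are positive. By a Taylor expansion, the pair
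$$\sqrt n\,\{\hat\ell_j(C_n)-\ell_j(C_n)\}/\sqrt{\hat v_j(C_n)},\qquad j=3,4,$$
converges to a standard bivariate normal pair.

One of $\ell_3(C_n),\ell_4(C_n)$ is zero and the other is nonpositive. Along a further subsequence, $T_n(C_n)$ therefore converges in law to $\max(N,N'-\delta)$, with $(N,N')$ standard bivariate normal and $\delta\in[0,\infty]$. For a fixed table, $\delta\in\{0,\infty\}$. Both claims follow from Lemma A.2, the case $\delta=\infty$ being immediate. ∎

**Proof of Proposition 4.5.** In both parts $P_{p,q}\to0$ in probability, because $p\ne q$.

(i) Here also $P_\sigma\to1$. With probability tending to one, (2) is therefore equivalent to $P_{\ne}>\alpha/2$ for all $c>0$. This is the condition $|\widehat C_n-c|<z'\hat s_+/\sqrt n$. Since $\hat s_+\to s$ in probability, both claims follow, using Proposition 4.2(iii).

(ii) With probability tending to one, (2) implies $P_{\ne}>\alpha/2$. Put $\tau^2=p(1-p)q(1-q)$. Then $\sqrt n\hat\sigma/\tau\xrightarrow{d}N\sim\mathcal N(0,1)$ and $\sqrt n\,C\to0$. The terms of $\hat s_+^2$ that come from the denominator carry a factor $\hat\sigma$, so $\hat s_+\to\tau/m^+$ in probability. With $\kappa=m^+/m^-=(1-q)/q$, we get
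$$\sqrt n(\widehat C_n-C)/\hat s_+\xrightarrow{d}\max(N,0)+\kappa\min(N,0).$$
The limit lies in $[-z',z']$ with probability $\Phi(z'/\kappa)-\alpha/4$. ∎

### A.2 Proofs for Section 5

Put $h(s,t)=\mathbf 1\{F(s)>G(t)\}+\frac12\mathbf 1\{F(s)=G(t)\}$ and
$$r_n(s,t)=(1-h)\,(F_n(s)-G_n(t))_++h\,(G_n(t)-F_n(s))_+\ \ge0 .$$
The set $\{(s,t):F(s)=G(t)=u\}$ has area $w_u$ for $u\in(0,1)$. For $u\in\mathcal U$ we have $\sqrt n\,r_n=|\mathbb G_n\xi_u|/2$ on this set, almost surely. Where $F(s)=G(t)\in\{0,1\}$, we have $r_n=0$ almost surely. Only countably many level sets of $G$ have positive length, so Fubini's theorem gives
$$\sqrt n\iint_{F(s)=G(t)}r_n=\frac12\sum_{u\in\mathcal U}w_u|\mathbb G_n\xi_u|.\tag{3}$$

**Proof of Theorem 5.3.** By Lemmas A.3 and A.4, all the index functions in Assumption 5.2(b) are square integrable. So iid sampling satisfies Assumption 5.2 with $L=1$.

Put $\omega(s,t)=\min\{F(s),1-F(s),G(t),1-G(t)\}$. Since $\min\{F(s),1-F(s)\}\le\mathbb P(|X|\ge|s|)$, and likewise for $G$, we have $\iint\sqrt\omega\le4J$. Lemma A.5 and dominated convergence give
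$$\sqrt n\ \mathbb E\iint_{F(s)\ne G(t)}r_n\to0 .$$
The product of the sample means is $O_{\mathbb P}(1/n)$. Lemma A.4 and (3) therefore yield
$$\sqrt n(\hat m^+-m^+)=\mathbb G_n\eta-\frac12\sum_{u\in\mathcal U}w_u|\mathbb G_n\xi_u|+o_{\mathbb P}(1),\qquad\sqrt n(\hat\sigma-\sigma)=\mathbb G_n(xy)+o_{\mathbb P}(1).\tag{4}$$

By Assumption 5.2(a), $\mathbb E|\mathbb G_n\xi_u|\le2\sqrt{L\min(u,1-u)}$. By Fatou's lemma, the same bound holds for $\mathbb G(\xi_u)$. Moreover,
$$\sum_{u\in\mathcal U}w_u\sqrt{\min(u,1-u)}\le\iint\sqrt\omega<\infty.$$
So the tails of the series are small in $L^1$, uniformly in $n$ and for the limit. Truncating the series and using Assumption 5.2(b), we see that the two quantities in (4) converge jointly to the same expressions with $\mathbb G$ in place of $\mathbb G_n$.

In particular, $\hat m^+$ is consistent. The same argument for $(X,-Y)$ shows that $\hat m^-$ is consistent, and (iii) follows. If $\sigma>0$, then with probability tending to one
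$$\widehat C_n-C=\{(\hat\sigma-\sigma)-C(\hat m^+-m^+)\}/\hat m^+,$$
which gives the limit in (i). It is centred normal if the series vanishes, and it has positive mean otherwise. Replacing $Y$ by $-Y$ changes the signs of $C$ and $\widehat C_n$, which proves (ii). ∎

**Proof of Proposition 5.4.** For $j\ge1$ put
$$t_j=\min\{\mathbb P(\zeta\ge2^j),16^{-j}\},\qquad a_j=4^j\sqrt{t_j}\in(0,1],\qquad S_j=1+a_1+\dots+a_j,$$
with $S_0=1$. The hypothesis implies $\sum a_j=\infty$. Hence $\sum a_j/S_j=\infty$ by the Abel–Dini theorem.

Let $X$ take values in $\{0,2,4,8,\dots\}$ with $\mathbb P(X\ge2^j)=t_j/S_j^2$. It is stochastically dominated by $\zeta$, and
$$\mathbb EX^4\le\sum_j a_j^2/S_j^2\le\sum_j(1/S_{j-1}-1/S_j)\le1.$$
According to an independent fair coin, let $Y$ be either $X$ or an independent copy of $X$. Then $\sigma=\operatorname{Var}(X)/2$ and $m^+=\operatorname{Var}(X)$, so $C=1/2$.

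The levels $u_j=1-t_j/S_j^2\ge15/16$ are distinct and satisfy $w_{u_j}\ge4^{j-1}$ and $\operatorname{Var}\xi_{u_j}=u_j(1-u_j)$. Hence
$$\beta_j:=w_{u_j}\sqrt{\operatorname{Var}\xi_{u_j}}\ge\frac{a_j}{5S_j},\qquad B_k:=\sum_{j\le k}\beta_j\to\infty.$$
For fixed $k$, the sum $\sum_{j\le k}w_{u_j}|\mathbb G_n\xi_{u_j}|$ converges in law to $\sum_{j\le k}\beta_j|N_j|$, with each $N_j$ standard normal. If this limit is at most $M$, the indices with $|N_j|\le2M/B_k$ carry at least half of the weight $B_k$. By Markov's inequality, this has probability at most $2\,\mathbb P(|N_1|\le2M/B_k)$, which tends to zero as $k\to\infty$. By (3), $\sqrt n\iint r_n\to\infty$ in probability.

Now centre $X$ and $Y$. Their fourth moments are finite, so $\eta$ is square integrable by Lemma A.4. That lemma also gives
$$\sqrt n\,(\hat\sigma-\hat m^+/2)=O_{\mathbb P}(1)+\tfrac12\sqrt n\iint r_n\to\infty$$
in probability. With probability tending to one, $0<\hat\sigma\le\hat m^+\le m^++1$. Dividing by $\hat m^+$ proves the claim. ∎

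### A.3 Additional Lemmas

**Lemma A.1.** *For iid observations from an interior table, $c\in(-1,1)$ and $x\in\mathbb R$,*
$$|\mathbb P(T_n(c)\le x)-\mathbb P(M_n(c)\le x)|\le K(1+|x|)\,\varepsilon .$$
*The same holds with strict inequalities in both events.*

**Proof.** We may assume $\varepsilon\le1$ and, by reflection, $c\ge0$.

*Step 1: normal approximation.* Put $Z_k=\sqrt n(\hat\pi_k-\pi_k)/\sqrt{\pi_k}$. The vector $Z$ lies in the three-dimensional space $V=\{y:\sum_k\sqrt{\pi_k}\,y_k=0\}$. It is a normalized sum of centred iid vectors with identity covariance on $V$. Their third absolute moment is
$$\beta=\sum_k\pi_k(1/\pi_k-1)^{3/2}\le4/\sqrt{\pi_*}.$$
For such sums in dimension $d$, Bentkus (2003) bounds the error of the normal approximation by $Kd^{1/4}\beta/\sqrt n$, uniformly over convex sets. So, with $N$ standard normal on $V$,
$$|\mathbb P(Z\in D)-\mathbb P(N\in D)|\le K\varepsilon\quad\text{for all convex Borel sets }D\subseteq V.\tag{5}$$

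*Step 2: linearization.* Let $E=\{\varepsilon\|Z\|\le1/2\}$. Since $\mathbb E\|Z\|^2=3$, we have $\mathbb P(E^c)\le12\varepsilon^2$. We now work on $E$. There $|\hat\pi_k/\pi_k-1|\le\varepsilon|Z_k|\le1/2$, so no cell is empty.

Fix $j\in\{3,4\}$ and put
$$b_k=\pi_k+\theta\mathbf 1\{k=j\},\qquad Q=\sum_k\pi_k/b_k^2,\qquad d_k=(\hat\pi_k-\pi_k)/b_k.$$
By (1), $v_j=Q-\theta^2/b_j^2$ and $Q\ge9$, so $Q\le9v_j/8$. We have both $|d_k|\le\varepsilon|Z_k|$ and $|d_k|\le\sqrt{Q/n}\,|Z_k|$. Since $|\log(1+d)-d|\le d^2$ for $|d|\le1/2$,
$$|\hat\ell_j-\ell_j-g_j^\top(\hat\pi-\pi)|\le\sum_kd_k^2\le\varepsilon\sqrt{Q/n}\,\|Z\|^2 .$$
Passing from $\pi$ to $\hat\pi$ multiplies $\pi_k/b_k^2$ by $(\hat\pi_k/\pi_k)(1+d_k)^{-2}$, and it multiplies $\theta^2/b_j^2$ by $(1+d_j)^{-2}$. Hence
$$|\hat v_j-v_j|\le K\varepsilon\|Z\|(Q+1)\le K\varepsilon\|Z\|\,v_j.$$

Write $\sqrt n\,g_j^\top(\hat\pi-\pi)/\sqrt{v_j}=a_j^\top Z$ with $a_j\in V$. Then $\|a_j\|=1$, and $a_3^\top a_4$ is the correlation in the definition of $M_n(c)$. The last two displays give
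$$\frac{\sqrt n\,\hat\ell_j-x\sqrt{\hat v_j}}{\sqrt{v_j}}=a_j^\top Z+\mu_j-x+R_j,\qquad|R_j|\le\gamma(1+\|Z\|^2),$$
where $\gamma=K(1+|x|)\varepsilon$.

*Step 3: comparison with convex sets.* Define
$$D_j^-=\{y\in V:a_j^\top y+\mu_j-x<-\gamma(1+\|y\|^2)\},\qquad D_j^+=\{y\in V:a_j^\top y+\mu_j-x\le\gamma(1+\|y\|^2)\},$$
and $D^\pm=D_3^\pm\cap D_4^\pm$. On $E$, both $\{T_n(c)\le x\}$ and $\{T_n(c)<x\}$ lie between $\{Z\in D^-\}$ and $\{Z\in D^+\}$. The corresponding events for $M_n(c)=\max_j(a_j^\top N+\mu_j)$ lie between $\{N\in D^-\}$ and $\{N\in D^+\}$.

The set $D^-$ and the complements of $D_3^+$ and $D_4^+$ are convex. By (5) and inclusion–exclusion, $|\mathbb P(Z\in D^\pm)-\mathbb P(N\in D^\pm)|\le K\varepsilon$.

It remains to bound $\mathbb P(N\in D_j^+\setminus D_j^-)$. The part of this set with $k-1\le\|y\|<k$ lies in a slab of width $2\gamma(1+k^2)$ inside a ball of radius $k$. Its volume is at most $K\gamma k^4$. Therefore
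$$\mathbb P(N\in D_j^+\setminus D_j^-)\le K\gamma\sum_{k\ge1}k^4e^{-(k-1)^2/2}\le K\gamma.\qquad∎$$

**Lemma A.2.** *Let $(N,N')$ be standard bivariate normal with any correlation in $[-1,1]$. For $x,\delta\ge0$,*
$$0\le\mathbb P(|\max(N,N'-\delta)|\le x)-\{2\Phi(x)-1\}\le\mathbf 1\{\delta>0\}\,\Phi(-\delta/2).$$

**Proof.** Put $k(m)=\mathbb P(N<m-\delta/2,\ N'>m+\delta/2)$. Then
$$\mathbb P(\max(N,N'-\delta)\le y)=\Phi(y)-k(y+\delta/2),$$
so the difference in the lemma equals $k(\delta/2-x)-k(\delta/2+x)$.

The variables $S=(N+N')/2$ and $D=(N'-N)/2$ are independent centred normals, and $k(m)=\mathbb P(|S-m|<D-\delta/2)$. Conditioning on $D$ shows that $k$ is even and nonincreasing in $|m|$. So the difference is nonnegative, and it is zero if $\delta=0$. It is also at most $\mathbb P(N'-\delta>N)\le\Phi(-\delta/2)$. ∎

**Lemma A.3.** *Assumption 5.1 is unaffected by shifts. It implies that $X$ and $Y$ are square integrable, and that their product is square integrable under every coupling. For non-constant variables, it holds if $\mathbb E|X|^a+\mathbb E|Y|^b<\infty$ for some $a,b>0$ with $1/a+1/b<1/2$.*

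**Proof.** Let $X^*,Y^*$ be the nonincreasing rearrangements of $|X|,|Y|$ on $(0,1)$. By Fubini's theorem,
$$J=\int_0^1\frac{X^*(w)Y^*(w)}{2\sqrt w}\,dw.$$
The last claim follows because $X^*(w)=O(w^{-1/a})$ and $Y^*(w)=O(w^{-1/b})$.

Monotonicity gives $X^*(w)Y^*(w)\sqrt w\le J$, so $\int_0^1(X^*Y^*)^2\le2J^2$. By the Hardy–Littlewood inequality, this bounds the second moment of the product under any coupling.

Near zero, $X^*$ and $Y^*$ are bounded below by a positive constant. So each of them is square integrable. For the same reason, adding constants to them preserves the finiteness of $J$. ∎

**Lemma A.4.** *Let $X,Y$ be centred, non-constant and square integrable, and let each observation have law $P$. Then, almost surely,*
$$\hat m^+-m^+=(P_n-P)\eta-\iint r_n(s,t)\,ds\,dt-\bar X_n\bar Y_n .$$
*If $F^{-1}(U)G^{-1}(U)$ is square integrable, so is $\eta(X,Y)$.*

**Proof.** Put $e(s)=\mathbf 1\{s\ge0\}$ and $k_x(s)=\mathbf 1\{x\le s\}-e(s)$. Then $xy=\iint k_x(s)k_y(t)\,ds\,dt$. The pair $(F^{-1}(U),G^{-1}(U))$ has joint distribution function $\min(F(s),G(t))$. Taking expectations gives the absolutely convergent representation
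$$\int_0^1F^{-1}G^{-1}=\iint\big[\min(F(s),G(t))-F(s)e(t)-e(s)G(t)+e(s)e(t)\big]\,ds\,dt .$$
The same holds for $F_n,G_n$. We have $\min(F,G)=(1-h)F+hG$ and $\min(F_n,G_n)=(1-h)F_n+hG_n-r_n$. Subtracting,
$$\hat m^++\bar X_n\bar Y_n-m^+=\iint\big[(1-h-e(t))(F_n-F)(s)+(h-e(s))(G_n-G)(t)-r_n\big]\,ds\,dt.\tag{6}$$

Consider the first term. Values of $s$ with $F(s)\in\{0,1\}$ contribute nothing, almost surely. If $F(s)=u\in(0,1)$, then for almost every $t$,
$$1-h(s,t)=\tfrac12\mathbf 1\{t\ge G^{-1}(u)\}+\tfrac12\mathbf 1\{t\ge G^{-1}(u+)\}.$$
Consequently
$$\int(1-h-e(t))\,dt=-g(u),\qquad\int|1-h-e(t)|\,dt\le\bar g(u):=\max\{|G^{-1}(u)|,|G^{-1}(u+)|\}.$$

Note that $0<F(0)<1$. Let $x=F^{-1}(u')$ with $u'\in(0,1)$. If $0\le s<x$, then $F(0)\le F(s)<u'$. If $x\le s<0$, then $u'\le F(s)\le F(0)$. By the monotonicity of $G^{-1}$,
$$\int\bar g(F(s))\,|k_x(s)|\,ds\le|F^{-1}(u')|\,\big\{|G^{-1}(u')|+\bar g(F(0))\big\}.\tag{7}$$
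The right side is integrable in $u'$, and $(F_n-F)(s)=\int k_x(s)\,d(P_n-P)$. So the first term in (6) is absolutely integrable. By Fubini's theorem, its integral is $P_n-P$ applied to
$$x\mapsto-\int g(F(s))k_x(s)\,ds=\int_0^xg(F(s))\,ds.$$
The second term is treated symmetrically, which proves the identity. The last claim follows from (7) and its counterpart for $Y$. ∎

**Lemma A.5.** *Under Assumption 5.2(a), with $u=F(s)$ and $v=G(t)$,*
$$\sqrt n\ \mathbb E\,r_n(s,t)\le\sqrt{8L\min(u,1-u,v,1-v)} .$$
*If $u\ne v$, the left side tends to zero.*

**Proof.** By symmetry, take $u\le v$. Put $D=(F_n(s)-u)-(G_n(t)-v)$. Then $\mathbb ED^2\le4Lv/n$ and $r_n\le|D|$. If $u<v$, then
$$r_n=(D-(v-u))_+\le\frac{D^2}{4(v-u)},\qquad\text{so}\qquad\mathbb E\,r_n\le\frac{Lv}{n(v-u)}.$$
This proves the second claim.

If $v\le2u$, then $\mathbb E\,r_n\le\sqrt{\mathbb ED^2}\le\sqrt{8Lu/n}$. If $v>2u$, the last display gives $\mathbb E\,r_n\le2L/n$, while $r_n\le F_n(s)$ gives $\mathbb E\,r_n\le u$. The geometric mean of these two bounds is $\sqrt{2Lu/n}$. So $\mathbb E\,r_n\le\sqrt{8Lu/n}$ in both cases.

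The pair $(1-G_n(t),1-F_n(s))$ has the same difference as $(F_n(s),G_n(t))$, and its means satisfy $1-v\le1-u$. The same argument applied to it gives $\mathbb E\,r_n\le\sqrt{8L(1-v)/n}$. ∎
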